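# Shortest Confidence Intervals for Data-driven Inventory Policies with Large Setup Costs

Claude

*Autonomous unpublished manuscript*

We ask how narrow a confidence interval for an optimal $(S,s)$ policy can be when it is built from $n$ past selling seasons, as in Ban (2020). We find exact constants near any stationary instance whose demand is bounded and has a density of bounded variation. The decision-maker may not assume stationarity. The sample size and the horizon tend to infinity first, and the setup cost second. With uncensored data and negligible discounting, the shortest valid interval for either level, in the local minimax sense, is the estimate times $1\pm z/\sqrt{12n}$, where $z$ is the usual normal quantile. The smallest attainable relative excess cost is $1/(24n)$, provided the horizon grows at least as a suitable multiple of $\log n$. Neither constant depends on the demand distribution or on the holding and backorder costs, so less variable demand does not shorten the intervals. We also obtain the constants under light discounting and when a fraction of the seasons is censored. The leading variance comes from estimation errors many order cycles ahead, and intervals that omit those errors have coverage tending to zero.

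*Key words:* inventory management; confidence intervals; minimax lower bounds; demand censoring; renewal theory

## 1. Introduction

Ordering levels computed from data should be reported with error bars. Ban (2020) proposed such error bars for the inventory problem of Scarf (1960). In her setting, a decision-maker (DM) observes $n$ independent seasons of $T$ periods, some possibly censored, and estimates a separate demand distribution for each period. Zhang et al. (2025) then showed that the variance of the estimated levels must also include errors propagated from later periods.

We study how far these results can be improved, through two questions. (Q1) How short can any valid confidence interval for a reorder point or an order-up-to level be? (Q2) How small can the excess cost of any data-driven policy be? We answer both near stationary demand, when the setup cost $K$ is large enough that an order lasts many periods and the horizon contains many orders.

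Sec. 3 writes the asymptotic covariance of the estimated levels as a series with one term for each future period. To answer (Q1), Sec. 4 sums this series for large $K$ and proves a matching lower bound. Sec. 5 answers (Q2).

### 1.1. Summary of main contributions

There are three contributions. Each holds under the assumptions and order of limits in Sec. 2.2. We state them here for uncensored data and negligible discounting.

First, the relative errors of the estimated reorder point and order-up-to level become perfectly correlated, and each has variance $1/(12n)$ (Theorem 1). The absolute variance is therefore of order $K/n$. The current period contributes only $O(1/n)$, and the entire current order cycle only $O(\sqrt K/n)$.

Second, no valid procedure gives shorter intervals (Theorem 2). The bound covers intervals of random length, and it needs validity only in a shrinking neighborhood of the stationary instance. In this regime the intervals of Ban (2020) are too short by a factor of order $\sqrt K$, and a better estimator cannot close the gap.

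Third, the plug-in policy has relative excess cost $1/(24n)$ over long enough horizons, and no policy does better in the local minimax sense (Theorem 3).

### 1.2. Literature Review

The closest works are Ban (2020) and Zhang et al. (2025). We take the model, the censoring scheme and the estimator from the former. The latter proves asymptotic normality with error propagation for a fixed horizon and uncensored data, and observes that omitting the propagation understates the variance. Our Proposition 1 is a long-horizon, censored version of that result. To our knowledge, the growth of the variance with $K$, its distribution-free constant, and the resulting lower bounds are new.

Finite-sample cost guarantees go back to Levi et al. (2007). Xie et al. (2024) bound the generalization error of base-stock and stationary $(S,s)$ policies. Qin et al. (2026) and Han et al. (2026) obtain worst-case rates for multi-period problems with censoring and no setup cost. Besbes and Mouchtaki (2023) and Hssaine and Sinclair (2024) give sharp results for the newsvendor without and with censoring. These works take a worst case over distributions. Our bounds hold locally at each admissible distribution and also concern interval length.

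Two older ideas enter our analysis. The renewal representation of the stationary problem and its large-$K$ approximation are classical (Roberts 1962, Iglehart 1963, Veinott and Wagner 1965). Caballero and Engel (1991) study how the position of an $(S,s)$ system within its cycle gradually becomes uniform. We show that the slowness of this mixing sets the statistical precision of the policy. By contrast, work on deterministic lot sizing finds that forecasts covering a few order cycles usually suffice (Lundin and Morton 1975, Federgruen and Tzur 1994).

The passage from a linear expansion to a local lower bound uses standard tools (van der Vaart 2000, Gill and Levit 1995).

### 1.3. Preliminaries

We write $\Rightarrow$ for weak convergence, $*$ for convolution, and $a\sim b$ when $a/b\to1$. The standard normal distribution function is $\Phi$. We fix $\beta\in(0,1)$ and put $z=\Phi^{-1}(1-\beta/2)$. The proofs are in the Electronic Companion.

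## 2. The Model

### 2.1. Dynamic Inventory Management Problem

Demands are independent across periods. An *instance* is a list $\mathbf F=(F_1,\dots,F_T)$ of their distribution functions, all supported on $[0,\bar D]$. Shortages are backlogged, orders arrive at once, and the initial inventory is $I_1=0$. The holding cost $h>0$, backorder cost $b>0$, setup cost $K>0$ and discount factor $\alpha\in(0,1)$ are constant over time. There is no unit ordering cost.

Let $C(x)=hx^++b(-x)^+$ and $V_{T+1}=0$. The Bellman equations are
$$
\phi_t=C+\alpha V_{t+1},\qquad G_t(y)=\int\phi_t(y-x)\,dF_t(x),\qquad V_t(x)=\min_{y\ge x}\{K\mathbb I(y>x)+G_t(y)\}.\tag{1}
$$
Let $S_t$ be the smallest minimizer of $G_t$, and let $s_t$ be the smallest solution of $G_t(s)=G_t(S_t)+K$. Scarf (1960) showed that it is optimal to order up to $S_t$ when $I_t<s_t$ and otherwise not to order. Thus $V_t(x)=G_t(x\vee s_t)$.

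As in Zhang et al. (2025), the levels range over $\mathbb R$. Ban (2020) confines them to the support of one period's demand, which would exclude the optimum when $K$ is large.

### 2.2. Problem Assumptions

1. *Demand.* The reference distribution $F$ has a density $f$ of bounded variation that vanishes outside $[0,\bar D]$. We write $D$ for a draw from $F$, with mean $\mu$ and variance $\sigma^2$. For $A\ge0$, the neighborhood $\mathcal F_n(A)$ consists of the instances whose densities satisfy $|f_t-f|\le Af/\sqrt n$ for every $t$.

2. *Order of limits.* We first let $n\to\infty$ and $T=T_n\to\infty$, with $K$ and $\alpha$ fixed. We then let $K\to\infty$, with $\alpha=\alpha(K)$ satisfying
$$
\frac{(1-\alpha)Q_0^2}{\sigma^2}\to\lambda\in[0,\infty),\qquad\text{where } Q_0=\sqrt{\frac{2K\mu(b+h)}{bh}}.
$$

Assumption 1 covers uniform and truncated normal demands. It allows the periods to differ slightly, so the DM cannot simply pool them. In Assumption 2, $Q_0$ is the economic order quantity with backorders, and $\lambda=0$ is what we mean by negligible discounting. In the main text, $O(\cdot)$ and $o(\cdot)$ refer to $K\to\infty$, and all results are for sufficiently large $K$.

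### 2.3. Description of the Available Data

The DM observes $n$ independent seasons drawn from the true instance. In $n_0$ of them she sees the demands. In the others she sees only $\min(D_t,a)$, where $a$ is a known stocking level with $\mathbb P(D\ge a)>0$. The censored fraction $1-n_0/n$ tends to $r\in[0,1)$. This covers Scenarios (a) and (b) of Ban (2020).

The estimate $\hat F_t$ equals the empirical distribution of all $n$ seasons below $a$. It divides the remaining mass equally among the demands from uncensored seasons that are at least $a$, or places it at $\bar D$ if there are none. Solving (1) with $\hat F_1,\dots,\hat F_T$ gives $(\hat s_t,\hat S_t)$. This is Ban's consistent estimator written as a plug-in rule.

For a bounded function $v$ on $[0,\bar D]$, define
$$
\|v\|^2=\operatorname{Var}v(D)+\frac r{1-r}\,\mathbb P(D\ge a)\operatorname{Var}\big(v(D)\mid D\ge a\big),
$$
and let $\langle\cdot,\cdot\rangle$ be the associated bilinear form. Put $\iota(x)=x$ and $\kappa=\|\iota\|^2/\sigma^2$. Censoring inflates the variance of the estimated mean demand by the factor $\kappa$, which equals one when $r=0$.

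## 3. Asymptotic normality over long horizons

We begin with the stationary problem. Let $\gamma=b/(b+h)$.

**LEMMA 1 (The stationary policy).** *The stationary version of (1) with demand distribution $F$ has a solution $(\phi,G,V)$ with levels $s<S$ and $V(x)=G(x\vee s)$, such that for some $g=h\gamma Q_0+O(1)$:*

*(i) $S=g/h+O(1)$ and $s=-g/b+O(1)$, so that $Q:=S-s=Q_0+O(1)$.*

*(ii) $G'$ is continuous, negative below $S$ and positive above $S$, and $G'(s)=-b$. Near $S$, $G''$ is continuous, and $G''(S)\to h/\mu$.*

*(iii) $G'(y)=(C(y)-g)/\mu+O(1)$ uniformly on $[s,S]$, and $V(0)\sim g/(1-\alpha)$.*

Let $Y_k$ be the post-order inventory under this policy. For a fresh demand $D$, the next value is $Y_k-D$ if that is at least $s$, and $S$ otherwise. Define the following functions of $x\in[0,\bar D]$:
$$
\Gamma_k(y)(x)=\mathbb E[\phi(Y_k-x)-\phi(Y_k)\mid Y_0=y],\qquad
\Delta_k=\Gamma_k(s)-\Gamma_k(S),\qquad
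\Lambda_k=\partial_y\Gamma_k(y)\big|_{y=S}.
$$
The functions $\Delta_k$ and $\Lambda_k$ describe how an observation $k$ periods ahead moves the equations for the current reorder point and order-up-to level.

**PROPOSITION 1 (Asymptotic normality).** *Fix $K$, $t$ and $A$. Along every sequence of instances in $\mathcal F_n(A)$, we have $\sqrt n(\hat s_t-s_t,\hat S_t-S_t)\Rightarrow\mathcal N(0,\Sigma)$, where*
$$
\Sigma=\sum_{k\ge0}\alpha^{2k}\Sigma^{(k)}\tag{2}
$$
*and $\Sigma^{(k)}$ is the Gram matrix of $\big(\Delta_k/b,\,-\Lambda_k/G''(S)\big)$ under $\langle\cdot,\cdot\rangle$.*

For uncensored data, the variances in Theorem 4 of Ban (2020) correspond to the term $k=0$.

## 4. Shortest confidence intervals for the optimal policy

### 4.1. The variance for large setup costs

Define
$$
\Psi(\lambda)=\frac1{\gamma^2(1-\gamma)^2}\sum_{j\ge1}\frac{\sin^2(\pi j\gamma)}{\pi^2j^2\,(2\pi^2j^2+\lambda)}.
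$$

**THEOREM 1 (The constant $1/12$).** *Under Assumptions 1 and 2, the matrices $\Sigma^{(k)}$ are $O(1)$ uniformly in $k$, while*
$$
\Sigma=\kappa\,\Psi(\lambda)\begin{pmatrix}s^2&sS\\ sS&S^2\end{pmatrix}+o(K).
$$
*Moreover, $\Psi(0)=1/12$ for all $b$ and $h$.*

The following heuristic explains why $\sigma$ disappears; the proof does not rely on it. The inventory travels around a cycle of length $Q$. Demand noise erases its position in that cycle only after about $Q^2/\sigma^2$ periods. Until then, an error in a period's estimated mean changes which position is best today. Each such error has variance $\sigma^2/n$, so their total effect has variance of order $Q^2/n$. Steadier demand makes each error smaller, but proportionally more errors matter. The number $1/12$ arises because the marginal value of stock, sampled at a random point of the cycle and scaled by its maximum, is uniform on $[0,1]$.

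**COROLLARY 1.** *Fix $t$ and take any sequence of instances in $\mathcal F_n(A)$.*

*(i) The intervals with endpoints*
$$
\hat s_t\Big(1\pm z\sqrt{\kappa\Psi(\lambda)/n}\Big)\qquad\text{and}\qquad\hat S_t\Big(1\pm z\sqrt{\kappa\Psi(\lambda)/n}\Big)\tag{3}
$$
*cover $s_t$ and $S_t$ with limiting probability $1-\beta+o(1)$, both separately and jointly.*

*(ii) A normal interval centered at $\hat s_t$ or $\hat S_t$ whose variance includes only $o(K)$ terms of (2) has limiting coverage $o(1)$.*

When $r=\lambda=0$, the intervals (3) require no estimate of a density or a variance. For $n=50$ and 95% confidence, the formula gives $\pm8\%$. Since an order cycle lasts about $Q/\mu=O(\sqrt K)$ periods, part (ii) applies even to intervals that account for any fixed number of cycles.

### 4.2. A lower bound for all procedures

Call a sequence of data-dependent intervals $\mathcal I_n$ *locally valid for $S_t$* if, for every $A$,
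$$
\liminf_{n\to\infty}\ \inf_{\mathbf F\in\mathcal F_n(A)}\mathbb P_{\mathbf F}(S_t\in\mathcal I_n)\ge1-\beta.
$$
The intervals may depend on $F$. Any procedure that is valid over all instances is locally valid.

**THEOREM 2 (The intervals cannot be shortened).** *Under Assumptions 1 and 2, for fixed $t$, every locally valid sequence of intervals for $S_t$ satisfies*
$$
\sup_A\ \liminf_{n\to\infty}\ \sup_{\mathbf F\in\mathcal F_n(A)}\sqrt n\;\mathbb E_{\mathbf F}|\mathcal I_n|\ \ge\ \Big(2z\sqrt{\kappa\Psi(\lambda)}-o(1)\Big)S.
$$
*The $o(1)$ term does not depend on the procedure. The same holds for $s_t$, with $|s|$ in place of $S$.*

By Proposition 1 and Theorem 1, the intervals (3) become locally valid after widening by a factor $1+o(1)$. The constant in Theorem 2 is therefore sharp.

## 5. Implications on the Total Cost

A *procedure* $\mathcal A$ maps the data to a nonanticipating ordering policy, which may be randomized and need not have the $(S,s)$ form. Its relative excess cost is
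$$
\mathcal R(\mathcal A,\mathbf F)=\frac{\mathbb E_{\mathbf F}[\text{discounted cost of }\mathcal A]-V_1(0)}{V_1(0)},
$$
where the expectation covers both the data and the new season.

**THEOREM 3 (The constant $1/24$).** *Let Assumptions 1 and 2 hold.*

*(i) Suppose that $\sqrt n\,\alpha^{T_n}\to0$. For the plug-in procedure and every $A$, the quantity $n\mathcal R$ converges, uniformly over $\mathcal F_n(A)$, to a constant equal to $\kappa\Psi(\lambda)/2+o(1)$.*

*(ii) Every sequence of procedures $\mathcal A_n$ satisfies*
$$
\sup_A\ \liminf_{n\to\infty}\ \sup_{\mathbf F\in\mathcal F_n(A)}n\,\mathcal R(\mathcal A_n,\mathbf F)\ \ge\ \kappa\Psi(\lambda)/2-o(1),
$$
*where the $o(1)$ term does not depend on the procedures.*

The leading term of the cost bound in Theorem 6 of Ban (2020) is linear in the errors of the order-up-to levels, and so has order $n^{-1/2}$. In our regime, Theorem 3 shows that the rate improves to $n^{-1}$ and no further. With negligible discounting, the best relative excess cost is $\kappa/(24n)$. For both interval length and cost, censoring acts to first order as a reduction of the sample size from $n$ to $n/\kappa$.

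## 6. Conclusion

Near stationary demand, with a large setup cost and negligible discounting, the best relative precision of a data-driven $(S,s)$ policy depends only on the effective number of seasons $n/\kappa$. The plug-in estimator attains this precision, and errors many order cycles ahead account for almost all of its variance.

Our limits are iterated, and we have not determined how large $n$ must be relative to $K$ for the formulas to be accurate. A joint limit is the natural next question. Another is whether a similar law holds around seasonal demand or with positive lead times.

---

# Electronic Companion

Throughout, $Z_j$ is a sum of $j$ independent draws from $F$, and $\tau_y=\min\{j:Z_j>y\}$. The letter $c$ denotes a positive constant that may change from line to line.

## Appendix A: Proofs of results in Section 3

### A.1. Lemma EC.1

**LEMMA EC.1 (Cycle lengths).** *As $y\to\infty$:*

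*(i) $\mathbb E\tau_y=y/\mu+O(1)$, $\operatorname{Var}\tau_y\sim y\sigma^2/\mu^3$, and $\mathbb E|\tau_y-\mathbb E\tau_y|^3=O(y^{3/2})$.*

*(ii) Let $n_y$ be the $\mathcal N(y/\mu,\,y\sigma^2/\mu^3)$ density. Then $\sum_{j\ge1}|\mathbb P(\tau_y=j)-n_y(j)|$ and $\sum_{j\ge1}|\mu f^{*j}(y)-n_y(j)|$ tend to zero.*

*Proof.* We use two results from Feller (1971, Secs. XV.5 and XI.3), which apply under Assumption 1. The density of $(Z_j-j\mu)/(\sigma\sqrt j)$ converges uniformly to the standard normal density. Also, $\sum_{j\ge1}f^{*j}(y)\to1/\mu$.

Fix $R$. The first result gives $\mu f^{*i}(y-x)=n_y(j)(1+o(1))$, uniformly over $|j-y/\mu|\le R\sqrt y$, $i\in\{j-1,j\}$ and $x\in[0,\bar D]$. For $j\ge2$,
$$
\mathbb P(\tau_y=j)=\int_0^{\bar D}f^{*(j-1)}(y-x)(1-F(x))\,dx,
$$
so the same approximation holds for $\mathbb P(\tau_y=j)$. All three sequences in (ii) have total mass tending to one. Letting $R\to\infty$ proves (ii).

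Wald's identity gives the mean in (i). Since $\{\tau_y>j\}=\{Z_j\le y\}$, Hoeffding's inequality gives exponential tails for $(\tau_y-y/\mu)/\sqrt y$, uniformly in $y\ge1$. Together with (ii), this gives the other moments. $\square$

Define
$$
N(y)=\sum_{j\ge1}\alpha^j\,\mathbb P(Z_j\le y),\qquad m(y)=\sum_{j\ge1}\alpha^jf^{*j}(y).
$$
Then $m$ is the density of $N$, and it is continuous on $(\bar D,\infty)$. For $y\ge0$, $N(y)$ differs from $\mathbb E\tau_y-1$ by at most $(1-\alpha)\mathbb E\tau_y^2$. By (ii), $\mu m(y)-\mathbb E\alpha^{\tau_y}\to0$ as $y\to\infty$. Hence, for every fixed $R>1$, Assumption 2 gives
$$
N(y)=y^+/\mu+O(1)\ \text{ on }(-\infty,RQ_0],\qquad m(y)\to1/\mu\ \text{ on }[Q_0/R,\,RQ_0],\tag{EC.1}
$$
both uniformly as $K\to\infty$.

### A.2. Proof of Lemma 1

Let $L(y)=\mathbb EC(y-D)$ and $g_0=h\gamma Q_0$. For $g\in[g_0/2,2g_0]$, put $s=\mu-g/b<0$, so that $L(s)=g$. Define
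$$
U(y)=L(y)-g+\sum_{j\ge1}\alpha^j\,\mathbb E\big[(L(y-Z_j)-g)\,\mathbb I(Z_j\le y-s)\big].
$$
Then $U(s)=0$ and $U(y)=L(y)-g+\alpha\mathbb EU((y-D)\vee s)$. Since $L'=(b+h)F-b$,
$$
U'(y)=\frac{b+h}{\alpha}N(y)-bN(y-s)-b.
$$

We determine the sign of $U'$ in three ranges.

- For $y\le0$, we have $U'(y)\le-b$, with equality at $s$.
- For $s\le y\le3Q_0$, (EC.1) gives $U'(y)=(C(y)-g)/\mu+O(1)$.
- For $y\ge3Q_0$, the renewal inequality $N(y-s)\le N(y)+1+N(-s)$ gives $U'(y)\ge hN(y)-b(2+N(-s))>0$.

Every zero of $U'$ therefore lies within $O(1)$ of $g/h$. In that region,
$$
U''(y)=\frac{b+h}{\alpha}m(y)-b\,m(y-s)\to\frac h\mu.
$$
So $U'$ has a single zero $S$. Integrating from $s$ to $S$ gives
$$
-\min U=\frac{g^2(b+h)}{2\mu bh}+O(g_0)=K(g/g_0)^2+O(g_0).
$$
The left side is continuous in $g$, so it equals $K$ for some $g=g_0+O(1)$.

For this $g$, put $G=U+g/(1-\alpha)$, $V=G(\cdot\vee s)$ and $\phi=C+\alpha V$. Then $G(y)=\mathbb E\phi(y-D)$. Since $G$ is unimodal and $G(s)=G(S)+K$, the last equation of (1) also holds. Finally, $|U(0)|\le K=o(g/(1-\alpha))$, which gives the claim about $V(0)$. $\square$

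### A.3. Lemmas EC.2 and EC.3

In Secs. A.3 and A.4, $K$ is fixed and large. Constants may depend on $K$, but not on $n$, $T$, $t$ or the instance. Let $B=\bar D+K/(b\wedge h)$. By Lemma 1, we may assume that $-B<s<-\bar D$ and $\bar D<S<B$.

A superscript $0$ refers to the instance $(F,\dots,F)$. We set $F_t=F$ for $t>T$, and define
$$
\delta_t=\sum_{k\ge0}\alpha^k\|F_{t+k}-F\|_\infty.
$$
Instances may have atoms, so statements about derivatives hold almost everywhere.

**LEMMA EC.2 (Stability).** *The following hold for every instance.*

*(i) The function $\phi_t'$ is bounded by $c$ and has total variation at most $c$. Also, $-B\le s_t\le S_t\le B$.*

*(ii) $\|G_t-G_t^0\|_\infty+\|(G_t-G_t^0)'\|_\infty\le c\delta_t$.*

*(iii) As $T-t\to\infty$, we have $G_t^0\to G$ and $(G_t^0)'\to G'$ uniformly on $(-\infty,B]$. Moreover, $(s_t^0,S_t^0)\to(s,S)$, and $(G_t^0)''\to G''$ uniformly near $S$.*

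*(iv) There is an $M$ such that $|s_t-s_t^0|+|S_t-S_t^0|\le c\delta_t$ whenever $T-t\ge M$.*

*Proof.* (i) Since $V_t=G_t(\cdot\vee s_t)$, induction bounds all Lipschitz constants by $(b\vee h)/(1-\alpha)$. The same identity gives $\mathrm{TV}(\phi_t')\le b+h+\alpha(\mathrm{TV}(\phi_{t+1}')+c)$, which bounds the total variations.

By induction, $G_t(y)+by$ is nonincreasing on $(-\infty,0]$. Hence $s_t\ge-K/b$. Next, $V_{t+1}(x)\le V_{t+1}(x')+K$ whenever $x\le x'$. So $G_t(y)-G_t(\bar D)\ge h(y-\bar D)-K$ for $y\ge\bar D$, and $S_t\le B$.

(ii) Put $W_t=V_t-V_t^0$. Integration by parts gives
$$
(G_t-G_t^0)(y)=\int\phi_t'(y-x)(F_t-F)(x)\,dx+\alpha\int W_{t+1}(y-x)f(x)\,dx,\tag{EC.2}
$$
$$
(G_t-G_t^0)'(y)=\int(F_t-F)(y-x)\,d\phi_t'(x)+\alpha\int W_{t+1}(y-x)\,df(x).\tag{EC.3}
$$
The claim follows by induction from (i) and $\|W_t\|_\infty\le\|G_t-G_t^0\|_\infty$.

(iii) For $x\le B$, the minima defining $V_t^0(x)$ and $V(x)$ can be restricted to $y\le B$. The function $V$ is bounded on $(-\infty,B]$. Contraction therefore gives $|G_t^0-G|+|V_t^0-V|\le c\alpha^{T-t}$ on that half-line. The identity
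$$
(G_t^0-G)'(y)=\alpha\int(V^0_{t+1}-V)(y-x)\,df(x)
$$
gives convergence of the first derivatives. Lemma 1(ii) then gives convergence of the levels. Near $S$, the integrand is eventually $(G^0_{t+1}-G)(y-x)$, so differentiating once more proves the last claim.

(iv) By (iii) and Lemma 1(ii), there is an $M$ such that, for $T-t\ge M$,
$$
(G_t^0)'(y)\,(y-S_t^0)\ge(y-S_t^0)^2/c\qquad\text{on }[-B,B].
$$
With (ii), this gives $|S_t-S_t^0|\le c\delta_t$. Part (ii) also gives $|G_t^0(s_t)-G_t^0(s_t^0)|\le c\delta_t$. Since $s_t\le S_t$, the display forces $|s_t-s_t^0|\le c\delta_t$ when $\delta_t$ is small. Otherwise the claim follows from (i). $\square$

Let $\mathcal P$ be the transition operator of the chain $Y_k$. For a continuous $H$ vanishing outside $[0,\bar D]$ and a Lipschitz $v$, write $H[v]=-\int Hv'$. This equals $\int v\,dH$ when $H$ has bounded variation.

**LEMMA EC.3 (Linearization).** *Let $n,T\to\infty$ along instances satisfying*
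$$
\sum_t\alpha^t\big\|\sqrt n(F_t-F)-H_t\big\|_\infty\to0,
$$
*where the $H_t$ are continuous and $\sum_t\alpha^t\|H_t\|_\infty<\infty$. For each fixed $t$,*
$$
\sqrt n(s_t-s_t^0)\to\frac1b\sum_{k\ge0}\alpha^kH_{t+k}[\Delta_k],\qquad
\sqrt n(S_t-S_t^0)\to-\frac1{G''(S)}\sum_{k\ge0}\alpha^kH_{t+k}[\Lambda_k].
$$
*Uniformly for $y$ within $O(n^{-1/2})$ of $s_t$ and of $S_t$, respectively,*
$$
G_t(y)-G_t(s_t)=-b(y-s_t)+o(n^{-1/2}),\qquad G_t'(y)=G''(S)(y-S_t)+o(n^{-1/2}).\tag{EC.4}
$$

*Proof.* Define
$$
\dot G_t(y)=\sum_{k\ge0}\alpha^k\mathcal P^k(\phi'*H_{t+k})(y)=\sum_{k\ge0}\alpha^kH_{t+k}[\Gamma_k(y)].
$$
This function is continuous and satisfies $\dot G_t=\phi'*H_t+\alpha\mathcal P\dot G_{t+1}$. Near $S$, we have $(\mathcal Pv)'(y)=\int v(y-x)\,df(x)$ for continuous $v$. The series can therefore be differentiated termwise there, and $\dot G_t'$ is continuous.

*Step 1: Convergence of the functions.* For fixed $t$, $\delta_t=O(n^{-1/2})$. By Lemma EC.2, the levels tend to $(s,S)$, and $\phi_t\to\phi$ uniformly on $(-\infty,B]$.

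After multiplication by $\sqrt n$, the first terms of (EC.2) and (EC.3) converge uniformly on $[-B,B]$ to $\phi'*H_t$ and its derivative. To see this, replace $\sqrt n(F_t-F)$ by a smooth approximation of $H_t$ supported in $(0,\bar D)$. Lemma EC.2(i) controls the replacement error, and integration by parts handles the smooth function.

Put $E_t=\sqrt n(G_t-G_t^0)$ and $\varepsilon_t=\limsup_n\sup_{[-B,B]}|E_t-\dot G_t|$. Outside any fixed neighborhood of $s$, the following hold for large $n$.

- To the right of $s$, $\sqrt nW_{t+1}=E_{t+1}$.
- To the left of $s$, $\sqrt nW_{t+1}=\sqrt n(\min G_{t+1}-\min G^0_{t+1})$. This lies between $E_{t+1}(S_{t+1})$ and $E_{t+1}(S^0_{t+1})$.

Both $\sqrt nW_{t+1}$ and $f$ are bounded, so a small neighborhood of $s$ contributes arbitrarily little to (EC.2). Hence $\varepsilon_t\le\alpha\varepsilon_{t+1}$. By Lemma EC.2(ii), $\alpha^t\varepsilon_t\le c\sum_{j\ge t}\alpha^j\|H_j\|_\infty\to0$. Thus every $\varepsilon_t$ is zero. Equation (EC.3) now gives $E_t'\to\dot G_t'$ uniformly near $S$.

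*Step 2: Convergence of the levels.* By Step 1 and Lemma EC.2(iii), within $O(n^{-1/2})$ of $s_t^0$ and of $S_t^0$, respectively,
$$
G_t(y)-\min G_t-K=-b(y-s_t^0)+n^{-1/2}\big(\dot G_t(s)-\dot G_t(S)\big)+o(n^{-1/2}),
$$
$$
G_t'(y)=G''(S)(y-S_t^0)+n^{-1/2}\dot G_t'(S)+o(n^{-1/2}).
$$
Lemma EC.2(iv) places $s_t$ and $S_t$ in these ranges. The first expression vanishes at $s_t$, and $S_t$ minimizes $G_t$. This gives both limits and (EC.4). $\square$

### A.4. Proof of Proposition 1

For bounded $v$, let $v_0(D)=\mathbb E[v(D)\mid D\wedge a]$ and $v_1=v-v_0$. These are uncorrelated, and
$$
\|v\|^2=\operatorname{Var}v_0(D)+\mathbb Ev_1(D)^2/(1-r).
$$
Let $\mathbb F$ and $\mathbb F^u$ be the empirical distribution functions of the period-$t$ demands in all seasons and in the uncensored seasons. Then $\hat F_t=\mathbb F$ below $a$. From $a$ onward,
$$
1-\hat F_t=\varrho\,(1-\mathbb F^u),\qquad\varrho=\frac{1-\mathbb F(a-)}{1-\mathbb F^u(a-)},
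$$
unless the denominator vanishes, which has exponentially small probability. By the Dvoretzky–Kiefer–Wolfowitz inequality, every moment of $\sqrt n\|\hat F_t-F_t\|_\infty$ is bounded uniformly in $t$ and over $\mathcal F_n(A)$.

The quantile transformation, Donsker's theorem and the delta method give $\sqrt n(\hat F_t-F_t)\Rightarrow\mathbb B_t$. The limits are independent copies of a centered continuous Gaussian process, whose law is the same along every sequence in $\mathcal F_n(A)$. The identity
$$
\int v\,d\hat F_t=\int v_0\,d\mathbb F+\varrho\int v_1\,d\mathbb F^u
$$
shows that $\operatorname{Var}\mathbb B_t[v]=\|v\|^2$.

By almost sure representation and the moment bound, we may construct the data so that
$$
\mathbb E\sum_t\alpha^t\big\|\sqrt n(\hat F_t-F_t)-\mathbb B_t\big\|_\infty\to0.
$$
The functions $\sqrt n(F_t-F)$ are uniformly bounded and uniformly Lipschitz. Every subsequence thus has a further subsequence along which they converge uniformly to some $H_t$ for each $t$, and along which the displayed sum tends to zero almost surely.

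Apply Lemma EC.3 to the true instance with limits $H_t$, and to the estimated instance with limits $H_t+\mathbb B_t$. Subtracting gives
$$
\sqrt n(\hat s_t-s_t,\ \hat S_t-S_t)\to\sum_{k\ge0}\alpha^k\big(\mathbb B_{t+k}[\Delta_k]/b,\ -\mathbb B_{t+k}[\Lambda_k]/G''(S)\big).
$$
The right side has law $\mathcal N(0,\Sigma)$. $\square$

## Appendix B: Proofs of results in Section 4

### B.1. Lemma EC.4

In this subsection $K\to\infty$, and constants do not depend on $K$ or $k$.

**LEMMA EC.4 (Total influence of future periods).** *Let $\|\cdot\|_*$ be a fixed seminorm on bounded functions on $[0,\bar D]$. Suppose that it comes from a positive semidefinite bilinear form and that $\|v\|_*\le c\|v\|_\infty$. Then:*

*(i) $\sup_k(\|\Delta_k\|_\infty+\|\Lambda_k\|_\infty)=O(1)$.*

*(ii) $g^{-2}\sum_k\alpha^{2k}\|\Delta_k\|_*^2\to\Psi(\lambda)\|\iota\|_*^2/\sigma^2$.*

*(iii) $g^{-2}\sum_k\alpha^{2k}\|\mu\Lambda_k-\Delta_k\|_*^2\to0$.*

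*Proof.* Write $\tau=\tau_Q$, $p_j=\mathbb P(\tau=j)$, $\ell=\mathbb E\tau$ and $\eta=\operatorname{Var}(\tau)/(2\ell^2)$. The quantities $\ell$, $Q$ and $g$ all have exact order $\sqrt K$. Lemma EC.1 and Assumption 2 give
$$
2\ell\eta\to\sigma^2/\mu^2,\qquad-\ell\log\alpha=\eta\,(2\lambda+o(1)).\tag{EC.5}
$$

**Step 1: A renewal equation.** Define the tent function
$$
\chi(u)=\big(\min\{u/\gamma,\ (1-u)/(1-\gamma)\}\big)^+.
$$
By Lemma 1, $\phi'(y)=-(g/\mu)\chi((S-y)/Q)+O(1)$ for $y\le S$. Since $g/Q=O(1)$, it follows that, uniformly in $y\le S$ and $x\in[0,\bar D]$,
$$
\Gamma_0(y)=\frac g\mu\,\chi\Big(\frac{S-y}Q\Big)\iota+O(1),\qquad\partial_y\Gamma_0(y)=O(1).\tag{EC.6}
$$
Put $w_k=\mathbb E[\Gamma_0(S-Z_k)\mathbb I(\tau>k)]$ and $d_k=w_{k-1}-w_k$, with $w_{-1}=0$. The function $\chi$ is Lipschitz and vanishes outside $(0,1)$, so (EC.6) gives
$$
w_k=\frac g\mu\,\mathbb E\chi(Z_k/Q)\,\iota+O(\mathbb P(\tau>k)),\qquad\|d_k\|_\infty\le c\,\mathbb P(\tau\ge k).\tag{EC.7}
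$$
In particular, $\sum\|w_k\|_\infty=O(\ell^2)$, while $\sum\|d_k\|_\infty$ and $\sum\|d_k\|_\infty^2$ are $O(\ell)$.

Conditioning on the first order gives
$$
\Gamma_k(S)=w_k+\sum_{j=1}^kp_j\Gamma_{k-j}(S).
$$
Let $\tilde\Delta_k=\Gamma_{k-1}(S)-\Gamma_k(S)$, with $\Gamma_{-1}=0$. A chain started at $s$ moves to $S$ in one step. Hence $\tilde\Delta_k=\Delta_k$ for $k\ge1$, while $\Delta_0-\tilde\Delta_0=\Gamma_0(s)=O(1)$. Taking differences in the last display yields
$$
\tilde\Delta=d+p*\tilde\Delta.\tag{EC.8}
$$

The solution is $\tilde\Delta_k=\sum_{j\le k}\mathsf r_jd_{k-j}$, where $\mathsf r_j$ is the probability of a renewal at time $j$ for the interarrival law $p$. We have $\sum_{j\le k}\mathsf r_j\mathbb P(\tau>k-j)=1$ and $\sum_{j\le k}\mathsf r_jp_{k-j}\le1$. Thus (EC.7) proves (i) for $\Delta_k$.

**Step 2: Fourier representation.** For $|\xi|\le\pi\ell$, let $\omega=\log\alpha+i\xi/\ell$. For a sequence $(x_k)$, write $\hat x(\xi)=\sum_kx_ke^{k\omega}$. Extend the seminorm to complex functions. Parseval's identity and (EC.8) give
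$$
\sum_k\alpha^{2k}\|\tilde\Delta_k\|_*^2=\frac1{2\pi\ell}\int_{-\pi\ell}^{\pi\ell}\frac{\|\hat d(\xi)\|_*^2}{|1-\hat p(\xi)|^2}\,d\xi.\tag{EC.9}
$$

In the numerator, $\|\hat d\|_*=O(g)$ everywhere, and $\hat d=(e^\omega-1)\hat w$. For $k\le2\ell$, we have $\mathbb E|Z_k/Q-k/\ell|=O(\ell^{-1/2})$ and $\alpha^k\to1$ uniformly. Also, $\sum_{k>2\ell}\mathbb P(\tau>k)=o(\ell)$. By (EC.7) and a Riemann sum,
$$
\frac{\|\hat d(\xi)\|_*}{g}\to\frac{|\xi|\,|X(\xi)|\,\|\iota\|_*}{\mu},\qquad X(\xi):=\int_0^1\chi(u)e^{i\xi u}\,du,\tag{EC.10}
$$
uniformly on bounded sets of $\xi$.

In the denominator, the real part of $\omega(\tau-\ell)$ is at most $-\ell\log\alpha=o(1)$. Taylor's theorem and Lemma EC.1(i) therefore give
$$
\hat p(\xi)=e^{\ell\omega}\Big[1+\eta(\ell\omega)^2+O\big(|\ell\omega|^3\ell^{-3/2}\big)\Big].\tag{EC.11}
$$

**Step 3: Very low and high frequencies are negligible.** Suppose that $|\xi|\le\pi$. Then $|\ell\omega|\le4$, and $(1-e^x)/x$ has no zero in the disc $|x|\le4$. So (EC.11) gives $|1-\hat p|\ge|\ell\omega|/c$. Since $\|\hat d\|_*\le c|\omega|\ell^2$, this range contributes $O(\ell)$ to (EC.9).

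Now fix $\delta>0$ and suppose that $\delta\sqrt\ell\le|\xi|\le\pi\ell$. By Lemma EC.1(ii) and Poisson summation for the normal density,
$$
|\hat p(\xi)|\le e^{-(1+o(1))\eta\xi^2}+o(1)
$$
uniformly. This is bounded away from one. By Parseval's identity, this range contributes $O(\sum\|d_k\|_*^2)=O(\ell)$. Both contributions are $o(g^2)$.

**Step 4: The harmonics of the order cycle.** For $\pi\le|\xi|\le\delta\sqrt\ell$, put $\rho=\eta(\xi^2+2\lambda)$. By (EC.5) and (EC.11),
$$
\hat p(\xi)=e^{i\xi}\big(1-\rho(1+\varepsilon)\big),\qquad|\varepsilon|\le o(1)+c|\xi|/\sqrt\ell.
$$
Choose $\delta$ so that $\rho\le1/2$ and $|\varepsilon|\le1/2$ for large $K$. Since $|e^{-i\xi}-(1-\rho)|\ge\rho$, the ratio
$$
\frac{|1-\hat p(\xi)|^2}{|e^{-i\xi}-(1-\rho)|^2}=\frac{|1-\hat p(\xi)|^2}{\rho^2+4(1-\rho)\sin^2(\xi/2)}
$$
lies between $(1-|\varepsilon|)^2$ and $(1+|\varepsilon|)^2$.

For $j\ne0$, let $\xi_j=2\pi j$, and let $\mathcal J_j$ be the part of $[\xi_j-\pi,\xi_j+\pi]$ in the present range. On $\mathcal J_j$,
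$$
|1-\hat p(\xi)|^2\ge\big(\eta^2j^4+(\xi-\xi_j)^2\big)/c.
$$
Consequently,
$$
T_j:=\frac{\eta}{g^2}\int_{\mathcal J_j}\frac{\|\hat d\|_*^2}{|1-\hat p|^2}\,d\xi\le\frac c{j^2}.
$$
For fixed $j$, substitute $\xi=\xi_j+\eta u$. By (EC.10) and dominated convergence,
$$
T_j\to\frac{\xi_j^2|X(\xi_j)|^2\|\iota\|_*^2}{\mu^2}\int_{\mathbb R}\frac{du}{(\xi_j^2+2\lambda)^2+u^2}
=\frac{\pi\|\iota\|_*^2}{\mu^2}\cdot\frac{\xi_j^2|X(\xi_j)|^2}{\xi_j^2+2\lambda}.
$$
The bound $T_j\le c/j^2$ allows us to sum these limits. With (EC.5), (EC.9) and Step 3, we obtain
$$
g^{-2}\sum_k\alpha^{2k}\|\Delta_k\|_*^2\to\frac{\|\iota\|_*^2}{\sigma^2}\sum_{j\ne0}\frac{\xi_j^2|X(\xi_j)|^2}{\xi_j^2+2\lambda}.\tag{EC.12}
$$
Two integrations by parts give $|X(\xi_j)|=2|\sin(\pi j\gamma)|/(\gamma(1-\gamma)\xi_j^2)$. The sum in (EC.12) is therefore $\Psi(\lambda)$, which proves (ii).

**Step 5: The order-up-to level.** Differentiating $\Gamma_k=\mathcal P\Gamma_{k-1}$ gives, for almost every $y$,
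$$
\partial_y\Gamma_k(y)=\mathbb E\big[\partial_y\Gamma_{k-1}(y-D)\,\mathbb I(D\le y-s)\big]+f(y-s)\Delta_{k-1}.
$$
Iterate down to $\Gamma_0$. Both sides of the resulting identity are continuous near $y=S$, because $Q>\bar D$. At $y=S$ it reads
$$
\mu\Lambda=\mu d'+q*\Delta,\qquad q_j=\mu f^{*j}(Q)\ \ (j\ge1),\qquad d_k'=\mathbb E\big[\partial_y\Gamma_0(S-Z_k)\mathbb I(\tau>k)\big].
$$
By (EC.6), $\|d_k'\|_\infty\le c\,\mathbb P(\tau>k)$. By Lemma EC.1(ii), $\sum_j|q_j-p_j|\to0$. This proves (i) for $\Lambda_k$.

Subtracting (EC.8) gives
$$
\mu\Lambda-\tilde\Delta=(\mu d'-d)+q*(\Delta-\tilde\Delta)+(q-p)*\tilde\Delta.
$$
Measure a sequence by $(\sum_k\alpha^{2k}\|x_k\|_*^2)^{1/2}$. By Young's inequality and (ii), the three terms have sizes $O(\sqrt\ell)$, $O(1)$ and $o(g)$. This proves (iii). $\square$

### B.2. Proofs of Theorem 1 and Corollary 1

Apply Lemma EC.4 with $\|\cdot\|_*=\|\cdot\|$, and recall that $\mu G''(S)\to h$. Part (i) bounds $\Sigma^{(k)}$. Parts (ii) and (iii) give
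$$
\Sigma=\kappa\Psi(\lambda)\,g^2\begin{pmatrix}b^{-2}&-(bh)^{-1}\\-(bh)^{-1}&h^{-2}\end{pmatrix}+o(g^2).
$$
By Lemma 1(i), this is the stated expansion.

By (EC.12) and Parseval's identity, $\Psi(0)=\sum_{j\ne0}|X(\xi_j)|^2=\int_0^1\chi^2-(\int_0^1\chi)^2$. This equals $1/3-1/4=1/12$, proving Theorem 1.

For the corollary, Proposition 1 shows that
$$
\sqrt n\big((\hat s_t-s_t)/\hat s_t,\ (\hat S_t-S_t)/\hat S_t\big)
$$
has a centered normal limit. All four entries of its covariance tend to $\kappa\Psi(\lambda)>0$ as $K\to\infty$. This proves (i). A sum of $o(K)$ terms of (2) is $o(K)$, whereas $\Sigma_{11}$ and $\Sigma_{22}$ have exact order $K$. This proves (ii). $\square$

### B.3. Proof of Theorem 2

**Step 1: A family of alternatives.** With the decomposition of Sec. A.4, define
$$
\zeta=\frac{\iota_0-\mu+\iota_1/(1-r)}{\|\iota\|}.
$$
This function is bounded and has mean zero. It satisfies $\mathbb E[v(D)\zeta(D)]=\langle v,\iota\rangle/\|\iota\|$.

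For a finitely supported sequence $u$, let $\mathbf F^u$ have densities $(1+u_t\zeta/\sqrt n)f$. If $u$ ranges over a bounded set, these instances lie in one neighborhood $\mathcal F_n(A)$ for large $n$.

An uncensored observation has likelihood ratio $1+u_t\zeta/\sqrt n$. A censored one has likelihood ratio $1+u_t(\iota_0-\mu)/(\sqrt n\|\iota\|)$. The information about $u_t$ in the whole data set therefore converges, uniformly on bounded sets, to
$$
(1-r)\,\mathbb E\zeta(D)^2+r\,\frac{\operatorname{Var}\iota_0(D)}{\|\iota\|^2}=1.\tag{EC.13}
$$

Define
$$
\mathsf s_k=\frac{\alpha^k\langle\Delta_k,\iota\rangle}{b\,\|\iota\|},\qquad\mathsf S_k=-\frac{\alpha^k\langle\Lambda_k,\iota\rangle}{G''(S)\,\|\iota\|}.
$$
Applying Lemma EC.3 along convergent sequences of $u$ gives
$$
\sqrt n(s_t-s_t^0,\ S_t-S_t^0)\to\sum_k(\mathsf s_k,\mathsf S_k)\,u_{t+k},\tag{EC.14}
$$
uniformly over bounded $u$ with a fixed finite support. Lemma EC.4 with $\|v\|_*=|\langle v,\iota\rangle|/\|\iota\|$ gives, as $K\to\infty$,
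$$
\sum_k\mathsf s_k^2\sim\kappa\Psi(\lambda)s^2,\qquad\sum_k\mathsf S_k^2\sim\kappa\Psi(\lambda)S^2.\tag{EC.15}
$$

**Step 2: Averaging over the alternatives.** Fix $K$, and take $J$ large enough that $\sigma_J^2:=\sum_{k\le J}\mathsf S_k^2>0$. Set $u_{t+k}=\theta\,\mathsf S_k/\sigma_J$ for $0\le k\le J$, and set all other coordinates to zero. Draw $\theta$ uniformly from $[-R,R]$. By (EC.14), uniformly in $\theta$,
$$
S_t=S_t^0+(\sigma_J\theta+o(1))/\sqrt n\qquad(n\to\infty).
$$

The scores are bounded. By Taylor expansion and (EC.13), the log-likelihood ratio against $\theta=0$ is $\theta X_n-\theta^2/2+o_P(1)$, uniformly on $[-R,R]$. Here $X_n$ is the total score, and $X_n-\theta\Rightarrow\mathcal N(0,1)$ under $\theta$.

The posterior is thus within $o_P(1)$ in total variation of $\mathcal N(X_n,1)$ conditioned on $[-R,R]$. Its expected distance from $\mathcal N(X_n,1)$ itself is asymptotically at most
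$$
\varepsilon_R=\frac1{2R}\int_{-R}^R\mathbb P\big(|\mathcal N(\theta,2)|>R\big)\,d\theta,
$$
which tends to zero as $R\to\infty$.

Given the data, the values of $\theta$ for which $S_t\in\mathcal I_n$ lie in an interval of length $\sqrt n|\mathcal I_n|/\sigma_J+o(1)$. A normal law with unit variance gives an interval of length $x$ mass at most $2\Phi(x/2)-1$. This bound is increasing and concave for $x\ge0$.

Let $\mathcal L$ be the left side of the inequality in Theorem 2. Local validity and Jensen's inequality give
$$
1-\beta\le2\Phi\big(\mathcal L/(2\sigma_J)\big)-1+\varepsilon_R.
$$
Letting $R\to\infty$ and then $J\to\infty$ yields $\mathcal L\ge2z(\sum_k\mathsf S_k^2)^{1/2}$. Now apply (EC.15). The proof for $s_t$ uses $\mathsf s_k$ in place of $\mathsf S_k$. $\square$

## Appendix C: Proofs of results in Section 5

### C.1. Proof of Theorem 3

We keep $K$ fixed except where stated.

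**Step 1: Decomposing the excess cost.** Suppose that the true instance is $\mathbf F\in\mathcal F_n(A)$ and that the DM uses the optimal levels $(\tilde s_t,\tilde S_t)$ of another instance $\tilde{\mathbf F}$. Telescoping (1) writes her excess cost as $\sum_t\alpha^{t-1}\mathcal E_t$, where
$$
\begin{aligned}
\mathcal E_t={}&\mathbb P(I_t<\tilde s_t)\,\big[G_t(\tilde S_t)-G_t(S_t)\big]\\
&+\mathbb E\big[\,|G_t(I_t)-G_t(s_t)|\;\mathbb I(s_t\wedge\tilde s_t\le I_t<s_t\vee\tilde s_t)\big].
\end{aligned}\tag{EC.16}
$$
Here $I_t$ is the inventory under her policy.

Let $\bar\delta_t$ be the sum of the values of $\delta_t$ for the two instances. We claim that, for large $n$,
$$
\mathcal E_t\le c\bar\delta_t\ \text{ for all }t,\qquad\mathcal E_t\le c\bar\delta_t^{\,2}\ \text{ for }T-t\ge M.\tag{EC.17}
$$
The first bound holds because an action that is optimal for $\tilde G_t$ loses at most $2\|G_t-\tilde G_t\|_\infty$. For the second, Lemma EC.2 gives
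$$
G_t(\tilde S_t)-G_t(S_t)\le\|(G_t-\tilde G_t)'\|_\infty\,|\tilde S_t-S_t|\le c\bar\delta_t^{\,2}.
$$
For $t\ge2$, $I_t$ has a density bounded by $2\|f\|_\infty$, so the last term of (EC.16) is at most $c|\tilde s_t-s_t|^2$. For $t=1$, that term vanishes unless $\bar\delta_1\ge1/c$, since $I_1=0$ and $s<0$. This proves (EC.17).

**Step 2: The limit of each term.** Run the stationary policy from $I_1=0$ with demands drawn from $F$, and let $y_t$ be its post-order inventory. Put $\mathsf p_t=\mathbb P(I_t<s)$. Put $\nu_1=0$, and for $t\ge2$ let $\nu_t=\mathbb Ef(y_{t-1}-s)$, the density of $I_t$ at $s$.

Suppose that both instances satisfy the hypothesis of Lemma EC.3 and that $\sqrt n(\tilde s_t-s_t,\tilde S_t-S_t)\to(x_t,x_t')$. We claim that, for fixed $t$,
$$
n\mathcal E_t\to\tfrac12\,\nu_t\,b\,x_t^2+\tfrac12\,\mathsf p_t\,G''(S)\,(x_t')^2.\tag{EC.18}
$$

The first $t-1$ demands have likelihood ratio $1+O(n^{-1/2})$ relative to draws from $F$. We may therefore compute the expectations in (EC.16) under $F$. Her inventory levels up to period $t$ then converge almost surely to those of the stationary policy. In particular, $\mathbb P(I_t<\tilde s_t)\to\mathsf p_t$.

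The function $f$ has countably many discontinuities, all in $[0,\bar D]$. The only possible atoms of $y_{t-1}-s$ are $Q$ and $-s$, and both exceed $\bar D$. By bounded convergence, the density of her inventory $I_t$ tends to $\nu_t$ along any sequence of points tending to $s$. Inserting (EC.4) into (EC.16) proves (EC.18).

Under the stationary policy, the first order occurs in period $1+\tau_{-s}$. Later orders are separated by independent copies of $\tau_Q$. Hence
$$
\bar{\mathsf p}:=\sum_t\alpha^{t-1}\mathsf p_t=\frac{\mathbb E\alpha^{\tau_{-s}}}{1-\mathbb E\alpha^{\tau_Q}},\qquad
\bar\nu:=\sum_t\alpha^{t-1}\nu_t=m(-s)+\bar{\mathsf p}\,m(Q).
$$
As $K\to\infty$, Lemma EC.1 and (EC.1) give $\bar{\mathsf p}\sim\mu/((1-\alpha)Q)$ and $\bar\nu\sim\bar{\mathsf p}/\mu$. Lemma 1 gives $bs^2+hS^2\sim gQ$. Therefore
$$
\bar\nu\,b\,s^2+\bar{\mathsf p}\,G''(S)\,S^2\sim\frac g{1-\alpha}\sim V(0).\tag{EC.19}
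$$

**Step 3: Proof of (i).** Take any sequence of true instances in $\mathcal F_n(A)$, and let $\tilde{\mathbf F}$ be the estimated instance. Construct the data as in Sec. A.4. All moments of $\sqrt n\,\bar\delta_t$ are bounded uniformly in $t$.

By (EC.17), the last $M$ periods contribute $O(\alpha^Tn^{-1/2})$ to the expected excess cost, which is $o(1/n)$ as $n\to\infty$. For the other periods, (EC.17) provides uniform integrability and a summable bound. We may thus take expectations in (EC.18) and sum over $t$. Lemma EC.2 gives $V_1(0)\to V(0)$, so
$$
n\mathcal R\to\frac{\bar\nu\,b\,\Sigma_{11}+\bar{\mathsf p}\,G''(S)\,\Sigma_{22}}{2V(0)}.
$$
The sequence of instances was arbitrary, so the convergence is uniform. By Theorem 1 and (EC.19), the limit tends to $\kappa\Psi(\lambda)/2$ as $K\to\infty$.

**Step 4: Proof of (ii).** Use the family $\mathbf F^u$ of Sec. B.3. Draw $u_1,\dots,u_J$ independently from the density $R^{-1}\cos^2(\pi u/(2R))$ on $[-R,R]$, whose Fisher information is $\pi^2/R^2$. Set $u_t=0$ for $t>J$. Let $\bar u_t$ be the posterior mean of $u_t$.

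The posterior is a product over periods, and each demand density is affine in $u_t$. Given the data, the new season's demands are therefore independent with distributions $\mathbf F^{\bar u}$. It follows that the optimal policy for $\mathbf F^{\bar u}$ minimizes the prior-averaged excess cost among all procedures.

For this policy, $\mathcal E_t=0$ when $t>J$. When $t\le J$, (EC.18) holds uniformly in $(u,\bar u)$ by compactness, and (EC.14) gives
$$
(x_t,x_t')=\sum_{k\le J-t}(\mathsf s_k,\mathsf S_k)\,(\bar u_{t+k}-u_{t+k}).
$$
The errors $\bar u_t-u_t$ are independent and have mean zero. The van Trees inequality (Gill and Levit 1995) bounds each mean squared error below by the reciprocal of the sum of the prior information and the expected data information. By (EC.13),
$$
\liminf_n\mathbb E(\bar u_t-u_t)^2\ge\frac1{1+\pi^2/R^2}.
$$

A supremum over $\mathcal F_n(A)$ is at least the prior average when $A$ is large enough. Letting $R\to\infty$ and then $J\to\infty$, we obtain
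$$
\sup_A\liminf_n\sup_{\mathcal F_n(A)}n\mathcal R\ \ge\ \frac{\bar\nu\,b\sum_k\mathsf s_k^2+\bar{\mathsf p}\,G''(S)\sum_k\mathsf S_k^2}{2V(0)}.
$$
By (EC.15) and (EC.19), the right side tends to $\kappa\Psi(\lambda)/2$ as $K\to\infty$. $\square$
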